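# Sharpness of the coupling bound for subgeometric ergodicity, outside an exceptional set of times

Claude

*Autonomous unpublished manuscript*

**Key words** Markov chains, subgeometric ergodicity, coupling time, lower bounds, maximal coupling, exceptional sets.

## 1 Introduction

This paper determines how much is lost in the coupling inequality on which Andrieu and Fort [2] base their explicit bounds. We consider convergence to stationarity from a point, for an ergodic kernel which is not geometrically ergodic. The lower bounds hold for each such kernel, with no regularity assumption on its rate of convergence.

The kernels $P$ of [2] satisfy a drift condition
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C}\tag{1.1}$$
with $\phi$ concave, and a minorization $P^m(x,\cdot)\ge\epsilon\nu$ on a set $\mathcal D$. The associated rate is $r_\phi=\phi\circ H^{-1}$, where $H(v)=\int_1^v ds/\phi(s)$ [9]. Two copies $\Phi,\Phi'$ of the chain are run independently, and are merged with probability $\epsilon$ when both are in $\mathcal D$. Let $T$ be the coupling time. When $\Phi$ starts from $x$ and $\Phi'$ from the invariant distribution $\pi$, the first step of the argument (see [2, (4.13)]) reads
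$$\|P^n(x,\cdot)-\pi\|_f\le B_f(x,n):=\tilde{\mathbb E}_x\big[\{f(\Phi_n)+f(\Phi'_n)\}\mathbf 1_{T>n}\big].\tag{1.2}$$
The later steps estimate the right-hand side. Independent copies are chosen in [2] for a practical reason: drift conditions for other couplings are hard to verify. One may therefore ask whether another coupling, such as those allowed in [10], or another choice of $(\mathcal D,m,\epsilon,\nu)$, would give a smaller bound.

Suppose that $P$ is not geometrically ergodic and that $\pi(f)<\infty$. Write $d_x(n)=\|P^n(x,\cdot)-\pi\|_{\rm TV}$. We prove that, for $\pi$-almost every $x$, the ratio of the two sides of (1.2) tends to $1$ along a sequence of times. So no method can improve (1.2) by a constant factor at all large times. We also prove that the ratio tends to $1$ outside a set of times $E$ such that
$$\sum_{n\in E,\ n\le N}\frac1n\ \le\ (1+o(1))\,\log\log\frac1{d_x(N)}.\tag{1.3}$$
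If $d_x(n)$ is bounded below by a power of $n$, the right-hand side is at most $(1+o(1))\log\log N$. The sum over all integers up to $N$ is about $\log N$.

The estimate (1.3) is optimal, including the constant $1$. For every unbounded $\phi$ allowed in [2], we construct a kernel which satisfies the assumptions of [2], and a set $E$ for which (1.3) is an equality. Along $E$, we have $\tilde{\mathbb P}_x(T>n)=d_x(n)^{o(1)}$ for every choice of $(\mathcal D,m,\epsilon,\nu)$, so the bound is wrong even on the logarithmic scale. When $r_\phi$ grows at least polynomially, every co-adapted coupling fails in the same way on the same set.

Section 2 gives the assumptions and recalls the coupling. Section 3 states the results, first for two standard families of rates and then in general, and compares them with earlier work. Section 4 contains the proofs.

## 2 Hypotheses and definitions

Let $P$ be a transition kernel on a space $\mathsf X$ with a countably generated $\sigma$-field. For a signed measure $\mu$, set $\|\mu\|_f=|\mu|(f)$ and $\|\mu\|_{\rm TV}=|\mu|(\mathsf X)$. We use the following conditions.

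**H1** $P$ has an invariant probability $\pi$, and $d_x(n)\to0$ for every $x$.

**H2** There are a set $\mathcal D$ with $\pi(\mathcal D)>0$, an integer $m\ge1$, a constant $\epsilon\in(0,1]$ and a probability $\nu$ such that $P^m(x,\cdot)\ge\epsilon\nu$ for all $x\in\mathcal D$.

**H3** $P$ is not geometrically ergodic: there is no $s>0$ such that $d_x(n)=O(e^{-sn})$ for $\pi$-almost every $x$.

The assumptions A1–A3 of [2] are the following. The kernel is aperiodic, and (1.1) holds with $1\le V<\infty$ and a small set $\mathcal C$. The function $V$ is bounded on $\mathcal C$ and integrable for its minorizing measure. The function $\phi$ is concave, non-decreasing and differentiable, with $\phi'\to0$ and $\sup\phi>b$. These assumptions imply H1 and H2 [2, Propositions 2.1 and 2.3]. Our lower bounds do not use (1.1).

We recall the coupling of [2, Section 4.1] and [11]. Start from $(\Phi_0,\Phi'_0)\sim\lambda\otimes\pi$ and call $0$ an *update time*. Let $k$ be an update time at which the copies have not been merged.

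- If $(\Phi_k,\Phi'_k)\notin\mathcal D\times\mathcal D$, the copies move independently according to $P$. The next update time is $k+1$.
- Otherwise a coin is tossed, and the next update time is $k+m$. With probability $\epsilon$, we set $T=k+m$ and $\Phi_T=\Phi'_T\sim\nu$. With probability $1-\epsilon$, the states at time $k+m$ are drawn independently from the residual kernel $(P^m-\epsilon\nu)/(1-\epsilon)$. For $0<l<m$, the pair at time $k+l$ is drawn from $P^l(\Phi_k,\cdot)\otimes P^l(\Phi'_k,\cdot)$, regardless of the coin.

After time $T$ the copies move together. Denote the law of this process by $\tilde{\mathbb P}_\lambda$, or $\tilde{\mathbb P}_x$ if $\lambda=\delta_x$, and put
$$a_\lambda(n)=\tilde{\mathbb P}_\lambda(T>n).$$
By [2, (4.1)], $\Phi_n\sim\lambda P^n$ and $\Phi'_n\sim\pi$ for all $n$. This gives (1.2), and in particular $d_x(n)\le2a_x(n)$.

A *co-adapted coupling* is a pair of processes, each of which is a Markov chain with kernel $P$ with respect to one common filtration. Every Markovian coupling is co-adapted.

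## 3 Main results

### 3.1 Notations

Throughout, $f:\mathsf X\to[1,\infty)$ is measurable and $\pi(f)<\infty$. Define the sub-Markov kernels
$$Q(x,\cdot)=P^m(x,\cdot)-\epsilon\mathbf 1_{\mathcal D}(x)\nu,\qquad Q_n=P^{n-km}Q^k,\quad k=\lfloor n/m\rfloor .$$
The measure $\pi_n=\pi Q_n=\pi Q^k$ is the part of a stationary chain which has not regenerated in $k$ steps of the $m$-skeleton [18]. Set
$$t_f(n)=\pi_n(f),\qquad t(n)=\pi_n(\mathsf X),\qquad G_f(n)=t_f(n)+\pi(f)\,t(n).$$
We say that (1.2) is *exact at $x$ along a set $S\subset\mathbb N$* if, as $n\to\infty$ in $S$,
$$\|P^n(x,\cdot)-\pi\|_f\sim B_f(x,n)\sim G_f(n).\tag{3.1}$$
For $f=\mathbf 1$, this means $d_x(n)\sim2a_x(n)\sim2t(n)$, so the coupling is asymptotically maximal along $S$. We measure a set $E$ of integers by
$$\ell_N(E)=\sum_{n\in E,\ 1\le n\le N}\frac1n .$$

### 3.2 Polynomial and stretched exponential ergodicity

We begin with two special cases of the results of Section 3.3.

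**Theorem 3.1.** *Assume H1–H3. For $\pi$-almost every $x$, (1.2) is exact at $x$ along the complement of a set $E$ with the following properties.*

*(i) If $d_x(n)\ge\exp\{-(\log n)^{1+o(1)}\}$, then $\ell_N(E)\le(1+o(1))\log\log N$.*

*(ii) If $d_x(n)\ge\exp\{-n^{\gamma+o(1)}\}$ for some $\gamma\in(0,1)$, then $\ell_N(E)\le(\gamma+o(1))\log N$.*

*For $f=\mathbf 1$, the constants $1$ and $\gamma$ cannot be lowered. This remains so within the kernels satisfying A1–A3 of [2], with $\phi(v)=cv^{1-\kappa}$, $0<\kappa<1$, in case (i), and with $\phi(v)\sim v(\log v)^{1-1/\gamma}$ in case (ii).*

### 3.3 General subgeometric ergodicity

The first result applies however close the rate is to a geometric one.

**Theorem 3.2.** *Assume H1–H3. There is an infinite set $S\subset\mathbb N$ along which (1.2) is exact at $\pi$-almost every $x$.*

The second bounds the set of times that must be discarded.

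**Theorem 3.3.** *Assume H1–H3. For $\pi$-almost every $x$, (1.2) is exact at $x$ along the complement of a set $E$ such that*
$$\ell_N(E)\le(1+o(1))\log\log\frac1{a_x(N)}\le(1+o(1))\log\log\frac1{d_x(N)}.$$

For an irreducible chain on a countable space, both theorems hold at every $x$. In general a null set must be excluded, since one can add a state $x$ with $P(x,\cdot)=\pi$. Let $\tau_{\mathcal D}$ be the return time to $\mathcal D$. Since $t(n)\ge\mathbb P_\pi(\tau_{\mathcal D}>n)$, the theorems with $f=\mathbf 1$ give the lower bound
$$d_x(n)\ge(2-o(1))\,\mathbb P_\pi(\tau_{\mathcal D}>n)$$
along $S$ and outside $E$.

The third result shows that Theorem 3.3 is sharp for every unbounded rate $r_\phi$.

**Theorem 3.4.** *Let $\phi:[1,\infty)\to(0,\infty)$ be concave, non-decreasing, differentiable and unbounded, with $\phi'\to0$. There are an irreducible kernel $P$ on a countable space, satisfying H3 and A1–A3 of [2] with this $\phi$, and a set $E\subset\mathbb N$, such that the following hold for every $x$.*

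*(i) $\ell_N(E)\sim\log\log(1/d_x(N))\sim\log\log r_\phi(N)$.*

*(ii) For every $(\mathcal D,m,\epsilon,\nu)$ satisfying H2,*
$$\lim_{n\to\infty,\ n\in E}\ \frac{\log\tilde{\mathbb P}_x(T>n)}{\log d_x(n)}=0.\tag{3.2}$$

*(iii) If $r_\phi(n)\ge n^c$ for some $c>0$ and all large $n$, then (3.2) also holds for the first meeting time $T$ of every co-adapted coupling started from $\delta_x$ and $\pi$.*

If $\phi(v)\sim v/\log\log v$, then $\log r_\phi(n)=n^{1-o(1)}$ and $E$ has logarithmic density one. Hence the set $S$ of Theorem 3.2 cannot always have positive upper logarithmic density.

### 3.4 Earlier works on lower bounds and on the efficiency of couplings

- *Upper bounds.* The papers [2, 3, 10, 11] estimate coupling times by drift conditions. Our results concern the coupling inequality itself, with one stationary copy. They make no claim about the loss in the subsequent drift estimates.

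- *Brešar and Mijatović; Brešar, Mijatović and Roberts.* The lower bounds of [5, 6] hold at all times, under additional "L-drift" conditions. In the polynomial examples of [6], they match the upper bounds up to an arbitrarily small power of $n$. That paper also records the long-standing expectation that subgeometric upper bounds are much more realistic than geometric ones. For the coupling step, Theorems 3.2 and 3.3 confirm this with ratio $1$ and under H1–H3 alone, at the price of an exceptional set of times.

- *Renewal theory.* The closest results are the remainder asymptotics of Rogozin [19], their operator versions by Sarig [21] and Gouëzel [13], and the work of Isola [17] on countable chains. The leading term $t(n)$ is the one found there. Alexander and Berger [1] obtain the tail of the first common point of two independent renewal processes. These works assume regular variation or polynomial conditions on the tails, and we assume neither. The renewal equivalence is stated in [17, Lemma 2] along all integers under a moment condition only. Our example shows that more is needed there (Remark 2).

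- *Lower limits for heavy tails.* Following Rudin [20], Foss and Korshunov [12] proved that $\liminf\overline{F*F}/\overline F=2$ for every heavy-tailed law $F$ on the half-line; see [8] for random sums. Lemma 4.4 is a version of their theorem which allows shifts, and its proof uses their idea of averaging against truncated exponential weights. The record argument of Lemma 4.5 is of rising sun type. The form of Theorem 3.1(ii) was suggested by Barry's density theorem for entire functions [4].

- *Efficiency of couplings.* Maximal couplings exist [14], but need not be co-adapted. Burdzy and Kendall [7] study whether Markovian couplings attain the exponential rate of convergence, and give counterexamples. I know of no earlier result giving asymptotic maximality for all non-geometric kernels, or determining the size of the set of times at which it can fail.

## 4 Proofs

### 4.1 The coupling technique

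Assume H1 and H2. For an initial law $\lambda$, write $a=a_\lambda$ and
$$\mu_n=\tilde{\mathbb P}_\lambda(\Phi_n\in\cdot\,,T>n),\qquad\mu'_n=\tilde{\mathbb P}_\lambda(\Phi'_n\in\cdot\,,T>n).$$
Both measures have mass $a(n)$ and depend linearly on $\lambda$.

**Lemma 4.1.** *(i) We have $\mu_n-\mu'_n=\lambda P^n-\pi$, $\mu_{n+1}\le\mu_nP$ and $\mu'_{n+1}\le\mu'_nP$.*

*(ii) For $0<\theta\le\pi(\mathcal D)/2$, there are a set $\mathcal A$, a multiple $L$ of $m$ and a constant $K$, none depending on $\lambda$, such that $\pi(\mathcal A^c)\le\theta$, $\sup_{x\in\mathcal A}d_x(L)\le\theta$, and*
$$\tilde{\mathbb P}_\lambda(T>n,\ \Phi_n\in\mathcal A,\ \Phi'_n\in\mathcal A)\le K\{a(n)-a(n+L+m)\}.\tag{4.1}$$

*(iii) $a(n)\to0$.*

*Proof.* (i) Both $\lambda P^n-\mu_n$ and $\pi-\mu'_n$ equal $\sum_{k\le n}\tilde{\mathbb P}_\lambda(T=k)\nu P^{n-k}$. Hence $\mu_{n+1}=\mu_nP-\tilde{\mathbb P}_\lambda(T=n+1)\nu$, and likewise for $\mu'$.

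(ii) Take $\mathcal A=\{x:d_x(L)\le\theta\}$, with $L$ so large that $\pi(\mathcal A^c)\le\theta$. Let $F$ be the event that a coin is tossed at some time in $(n-m,n+L]$. If the first such toss succeeds, then $n<T\le n+L+m$. Therefore
$$\epsilon\,\tilde{\mathbb P}_\lambda(F)\le a(n)-a(n+L+m).$$
Consider the event in (4.1). If $n$ is not an update time, then $F$ occurs. If it is, the pair moves according to $P\otimes P$ until it is in $\mathcal D\times\mathcal D$. Since $P^L(\cdot,\mathcal D)\ge\pi(\mathcal D)/2$ on $\mathcal A$, the event $F$ then has conditional probability at least $\pi(\mathcal D)^2/4$. This proves (4.1) with $K=4/(\epsilon\pi(\mathcal D)^2)$.

(iii) The sequence $a$ converges, so the right-hand side of (4.1) tends to $0$. Thus $\lim a(n)\le\lim\lambda P^n(\mathcal A^c)+\pi(\mathcal A^c)\le2\theta$. ∎

*Remark 1.* The proofs of Theorems 3.2 and 3.3 use the construction of the coupling only through this lemma. On a countable space, they therefore apply to every time-homogeneous Markovian coupling whose copies meet almost surely from every pair of states and then stay together. Indeed, (i) is immediate. For (ii), take $\mathcal A$ finite, $K=2$, and $L$ so large that in addition every pair in $\mathcal A\times\mathcal A$ meets by time $L$ with probability at least $1/2$.

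**Lemma 4.2.** *(i) We have $\pi Q^j-\pi Q^{j+1}=\epsilon\pi(\mathcal D)\nu Q^j$ and $\pi=\epsilon\pi(\mathcal D)\sum_{j\ge0}\nu Q^j$. In particular, $\pi_n$ is non-increasing and $t_f(n)\to0$.*

*(ii) We have $\mu_n\le\sigma_n$ and $|\mu'_n-\pi_n|\le\sigma_n$, where*
$$\sigma_n=\lambda Q_n+\rho_n,\qquad\rho_n=\epsilon\sum_{j=0}^{\lfloor n/m\rfloor-1}a(n-(j+1)m)\,\nu Q^j.$$

*(iii) For each $j\ge0$, there are $K$ and $J$ such that $\nu P^{jm}Q_nf\le K\{t_f(n)-t_f(n+J)\}$ for all $n$.*

*Proof.* (i) Invariance gives $\pi=\pi Q+\epsilon\pi(\mathcal D)\nu$, and hence the first identity. The decreasing limit $\pi_\infty$ of $\pi Q^j$ satisfies $\pi_\infty Q=\pi_\infty$. Comparing masses gives $\pi_\infty(\mathcal D)=0$, so $\pi_\infty P^m=\pi_\infty$. By H1, $\pi_\infty$ is a multiple of $\pi$. It is therefore zero.

(ii) By Lemma 4.1(i), $\mu_n\le\mu_{n-m}Q+\epsilon a(n-m)\nu$ for $n\ge m$, and likewise for $\mu'$. Iteration gives $\mu_n\le\lambda Q_n+\rho_n$ and $\mu'_n\le\pi_n+\rho_n$. The signed measure $\zeta_n=\mu'_n-\mu_n=\pi-\lambda P^n$ satisfies
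$$\zeta_n=\zeta_{n-m}Q+\epsilon\zeta_{n-m}(\mathcal D)\nu\ge\zeta_{n-m}Q-\epsilon a(n-m)\nu .$$
Hence $\mu'_n\ge\zeta_n\ge\pi_n-\sigma_n$.

(iii) Fix $0\le p<m$. By H1 and H2, $\nu P^l\ge\frac12\epsilon\pi(\mathcal D)\nu$ for all large $l$. Choose such an $l$ with $l+p$ divisible by $m$. Then $\nu P^{jm+p}$ is bounded by a multiple of $\nu P^{im}$ for some $i$. By induction, $\nu P^{im}\le\sum_{q\le i}\nu Q^q$. For $n=km+p$, it follows that $\nu P^{jm}Q_nf$ is bounded by a multiple of
$$\epsilon\pi(\mathcal D)\sum_{q\le i}\nu Q^{k+q}f=t_f(n)-t_f(n+(i+1)m).$$
There are only finitely many values of $p$. ∎

### 4.2 Proofs of Theorems 3.1 to 3.3

#### 4.2.1 Preliminary lemmas

Let $h$ be a positive non-increasing sequence tending to $0$, with $h(j)=h(0)$ for $j<0$. Put $\nabla h(j)=h(j)-h(j+1)$ and
$$\Gamma(n)=\sum_{0\le j<n}\nabla h(j)\{h(n-j)-h(n)\},\qquad e_L(n)=h(n-L)-h(n+L)+\sum_{l=0}^L\Gamma(n-l).$$
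An infinite set $S$ is *regular for $h$* if $e_L(n)=o(h(n))$ along $S$ for every $L$. Informally, $h$ behaves like a subexponential tail near the points of $S$.

The first lemma describes the uncoupled pair at regular times: the stationary copy has not yet regenerated, and the other copy is in equilibrium. With $\mu_n,\mu'_n$ computed under $\tilde{\mathbb P}_x$, define
$$\eta_x(n)=\|\mu_n-t(n)\pi\|_f+\|\mu'_n-\pi_n\|_f+2\,(\pi_n\wedge t(n)\pi)(f).$$

**Lemma 4.3.** *Let $\lambda$ be a probability such that $h=a_\lambda+t_f$ is positive, and let $S$ be regular for $h$. Suppose that $\lambda Q_{n-l}f=o(h(n))$ along $S$ for every $l\ge0$. Then, along $S$,*
$$h(n)=O(t_f(n))\qquad\text{and}\qquad\int\lambda(dx)\,\eta_x(n)=o(t_f(n)).$$

The other lemmas are used to find regular sets.

**Lemma 4.4.** *If $\sum_ne^{sn}h(n)=\infty$ for every $s>0$, then $h$ has a regular set.*

For $0<\alpha<1$, put $\Lambda(n)=1+\log\{h(0)/h(n)\}$ and
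$$\mathcal R_\alpha=\{n\ge1:\ \Lambda(n)n^{-\alpha}\le\Lambda(j)j^{-\alpha}\text{ for all }1\le j\le n\}.$$

**Lemma 4.5.** *We have $\ell_N(\mathcal R_\alpha^c)\le\alpha^{-1}\log\Lambda(N)$. As $n\to\infty$ in $\mathcal R_\alpha$, for every $l\ge0$,*
$$\Lambda(n)=O(n^\alpha),\qquad h(n-l)\sim h(n),\qquad\Gamma(n-l)=o(h(n)).$$

**Lemma 4.6.** *For every non-increasing sequence $u\ge0$, every $J\ge1$ and every $\beta\in(0,1)$,*
$$\sum_{n\ge1}\frac{u(n)-u(n+J)}{n\,\{u(n)+e^{-n^\beta}\}}<\infty .$$

#### 4.2.2 Conclusion

Under $\tilde{\mathbb P}_x$, the two sides of (1.2) are $\|\mu_n-\mu'_n\|_f$ and $\mu_n(f)+\mu'_n(f)$. Moreover,
$$\|t(n)\pi-\pi_n\|_f=G_f(n)-2(\pi_n\wedge t(n)\pi)(f).$$
So both sides of (1.2) are within $\eta_x(n)$ of $G_f(n)$. Since $G_f\ge t_f$, (3.1) follows whenever $\eta_x(n)=o(t_f(n))$.

*Proof of Theorem 3.2.* Let $\lambda=\sum_{j\ge0}2^{-j-1}\nu P^{jm}$ and $h=a_\lambda+t_f$. By Lemma 4.2(i), $\pi\ll\lambda$. If $\sum e^{sn}h(n)$ were finite for some $s>0$, we would have $d_x(n)\le2a_x(n)=O(e^{-sn})$ for $\pi$-almost every $x$, contrary to H3. Hence $h$ is positive, and it has a regular set $S$ by Lemma 4.4.

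Fix $l$. By Lemma 4.2(iii), $\nu P^{jm}Q_{n-l}f=o(h(n))$ along $S$ for each $j$. These terms are bounded by $h(n-l)/(\epsilon\pi(\mathcal D))$, because $\epsilon\pi(\mathcal D)\nu P^{jm}\le\pi$. By dominated convergence, $\lambda Q_{n-l}f=o(h(n))$ along $S$.

Lemma 4.3 now shows that $t_f>0$, and that $\eta_x(n)/t_f(n)\to0$ in $L^1(\lambda)$ along $S$. Along a subsequence, the convergence holds almost everywhere. ∎

*Proof of Theorem 3.3.* By Theorem 3.2 and monotonicity, $t_f$ is positive, and so is $d_x$ for $\pi$-almost every $x$. We also have, for $\pi$-almost every $x$ and every rational $\beta\in(0,1)$,
$$\sum_{n\ge1}\frac{Q_nf(x)}{n\,\{t_f(n)+e^{-n^\beta}\}}<\infty .\tag{4.2}$$
Indeed, this series is integrable for each $\nu P^{jm}$, by Lemmas 4.2(iii) and 4.6. Fix an $x$ with both properties, and put
$$h=a_x+t_f,\qquad E_i=\{n\ge1:\eta_x(n)>t_f(n)/i\}.$$

Let $0<\alpha<\beta<1$ with $\beta$ rational. By Lemma 4.5, for each $l$ and all large $n\in\mathcal R_\alpha$,
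$$h(n-l)+e^{-(n-l)^\beta}\le3h(n).$$
Together with (4.2), and with Lemma 4.6 for $u=h$, this gives for every $L$
$$\sum_{n\in\mathcal R_\alpha,\ n>L}\frac{v_L(n)}n<\infty,\qquad v_L(n)=\frac{h(n)-h(n+L)+\sum_{l=0}^LQ_{n-l}f(x)}{h(n)}.$$

Suppose that $\sum_{n\in E_i\cap\mathcal R_\alpha}1/n=\infty$. Then each $v_L$ has lower limit $0$ along $E_i\cap\mathcal R_\alpha$. Since $v_L$ increases with $L$, there is an infinite set $S\subset E_i\cap\mathcal R_\alpha$ along which every $v_L$ tends to $0$. By Lemma 4.5, $S$ is regular. Lemma 4.3 with $\lambda=\delta_x$ gives $\eta_x(n)=o(t_f(n))$ along $S$, which contradicts $S\subset E_i$.

Hence $\ell_N(E_i)\le\alpha^{-1}\log\Lambda(N)+O(1)$ for every $\alpha<1$. As $\Lambda(N)\to\infty$, we can choose $M_1<M_2<\cdots$ such that
$$\ell_N(E_i)\le(1+1/i)\log\Lambda(N)\qquad\text{for }N\ge M_i.$$
Set $E=\bigcup_i\big(E_i\cap[M_i,M_{i+1})\big)$. Outside $E$ we have $\eta_x(n)=o(t_f(n))$. The sets $E_i$ increase, so $E\cap[1,N]\subset E_i$ when $N<M_{i+1}$. Thus $\ell_N(E)\le(1+o(1))\log\Lambda(N)$. The theorem follows because $h\ge a_x\ge d_x/2$. ∎

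The bounds of Theorem 3.1 are special cases of Theorem 3.3. Their sharpness follows from Theorem 3.4. Indeed, any set outside which (1.2) is exact for $f=\mathbf 1$ must contain all but finitely many points of the set constructed there. For the two families of functions $\phi$, the quantity $\log\log r_\phi(N)$ is equivalent to $\log\log N$ and to $\gamma\log N$ respectively.

#### 4.2.3 Proof of the lemmas

**Proof of Lemma 4.3.** In this proof, $a,\mu_n,\mu'_n,\rho_n,\sigma_n$ refer to the initial law $\delta_x$. For non-negative functions $F_n(x)$, write
$$[F_n]=\limsup_{n\to\infty,\ n\in S}\ \frac1{h(n)}\int\lambda(dx)F_n(x).$$
The decrements of $a_\lambda$, $t$ and $t_f$ are bounded by those of $h$. So, for each $l\ge0$,
$$[a(n-l)-a(n+l)]=[t(n)-t(n+l)]=0,\qquad[a(n-l)]\le1,\qquad[t(n)]\le1.\tag{4.3}$$

We first show that, for $0\le g\le f$ and $l\ge0$,
$$[\sigma_{n-l}(g)]\le\pi(g)/\pi(\mathcal D).\tag{4.4}$$
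Put $i_j=(j+1)m-1$. By Lemma 4.2(i), the numbers $\epsilon\pi(\mathcal D)\nu Q^jg$ have sum $\pi(g)$, and each is at most $\nabla t_f(i_j)\le\nabla h(i_j)$. Also,
$$a_\lambda(n-(j+1)m)\le h(n-1)+\{h(n-1-i_j)-h(n-1)\}.$$
Summing over the indices with $i_j\le n-1$ gives
$$\pi(\mathcal D)\int\lambda(dx)\rho_n(g)\le\pi(g)h(n-1)+\Gamma(n-1)+h(0)\nabla h(n-1).$$
Replace $n$ by $n-l$. Then (4.4) follows from regularity and the assumption on $\lambda Q_{n-l}f$.

Take $\theta,\mathcal A,L$ as in Lemma 4.1(ii). The measure $\pi_nP^L-\pi_{n+L}$ is non-negative, with mass $t(n)-t(n+L)$. Moreover, $\epsilon\pi_{n+L}(\mathcal D)=t(n+L)-t(n+L+m)$. Hence
$$\tfrac12\pi(\mathcal D)\,\pi_n(\mathcal A)\le\pi_nP^L(\mathcal D)\le\epsilon^{-1}\{t(n)-t(n+L+m)\},$$
so that $[\pi_n(\mathcal A)]=0$.

By (4.1), $\mu'_n(\mathcal A)\le\mu_n(\mathcal A^c)+K\{a(n)-a(n+L+m)\}$. Using Lemma 4.2(ii) on $\mathcal A^c$, we obtain
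$$\|\mu'_n-\pi_n\|_{\rm TV}\le\pi_n(\mathcal A)+2\sigma_n(\mathcal A^c)+K\{a(n)-a(n+L+m)\}.$$
Next, $\mu_{n-L}P^L-\mu_n$ is non-negative, with mass $a(n-L)-a(n)$. Since $d_y(L)\le\theta$ for $y\in\mathcal A$,
$$\|\mu_n-a(n)\pi\|_{\rm TV}\le2\{a(n-L)-a(n)\}+\theta a(n-L)+2\sigma_{n-L}(\mathcal A^c).$$
Apply (4.3) and (4.4) to these two inequalities, and let $\theta\to0$. Since $|a(n)-t(n)|\le\|\mu'_n-\pi_n\|_{\rm TV}$, we get
$$[\,\|\mu'_n-\pi_n\|_{\rm TV}]=[\,|a(n)-t(n)|\,]=[\,\|\mu_n-t(n)\pi\|_{\rm TV}]=0.\tag{4.5}$$

We now pass to the $f$-norm. Let $f_M=f\mathbf 1_{f>M}$. The first two terms of $\eta_x(n)$ are together at most $M$ times their total variation versions, plus $2\sigma_n(f_M)+t(n)\pi(f_M)$. For the third term,
$$(\pi_n\wedge t(n)\pi)(f)\le M\pi_n(\mathcal A)+t(n)\{M\theta+\pi(f_M)\}.$$
Letting $\theta\to0$ and then $M\to\infty$ gives $[\eta_x(n)]=0$. Finally, (4.5) gives $h(n)\le2t_f(n)+o(h(n))$ along $S$. ∎

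**Proof of Lemma 4.4.** Since $e_L$ increases with $L$, a diagonal argument reduces the claim to $\liminf_ne_L(n)/h(n)=0$ for each $L$.

Fix $\theta>0$, and let $s\in(0,1)$ satisfy $sh(0)<\theta$. Let $N\ge1$ be the least integer such that $Z:=\sum_{n=0}^Nse^{sn}h(n)\ge\theta$. The last term is at most $e$ times the previous one, so $\theta\le Z\le4\theta$. For $n\ge0$, put
$$\omega(n)=se^{sn}\mathbf 1_{n\le N},\qquad\bar\omega(n)=e^{s(n\wedge N)}.$$
Then $\omega(i+j)\le\omega(i)\bar\omega(j)$. Summation by parts gives
$$\sum_{j\ge0}\bar\omega(j)\nabla h(j)=h(0)+\sum_{j=1}^N(e^{sj}-e^{s(j-1)})h(j)\le h(0)+Z.\tag{4.6}$$
Since $\Gamma(n)=\sum_{0\le j<n}\nabla h(j)h(n-j)-h(0)h(n)+h(n)^2$, we obtain
$$\sum_n\omega(n)\Gamma(n)\le(h(0)+Z)Z-h(0)Z+\sum_n\omega(n)h(n)^2=Z^2+o(1)\qquad(s\to0).$$
For the last equality, note that the terms with $n<n_0$ contribute $O(s)$ and the others at most $h(n_0)Z$, for any fixed $n_0$.

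For $0\le l\le L$, we have $\sum_n\omega(n)\Gamma(n-l)\le e^{sL}\sum_n\omega(n)\Gamma(n)$. For $|l|\le L$, (4.6) gives $\sum_n\omega(n)\nabla h(n+l)\le se^{sL}(h(0)+Z)$. Therefore
$$\sum_n\omega(n)e_L(n)\le(L+1)Z^2+o(1).$$
If $e_L(n)\ge ch(n)$ for all large $n$, the left-hand side is at least $cZ-o(1)$. Thus $c\le4(L+1)\theta$, and $\theta$ is arbitrary. ∎

**Proof of Lemma 4.5.** Let $\Lambda_*(n)=n^\alpha\min_{1\le j\le n}\Lambda(j)j^{-\alpha}$, so that $\Lambda_*\le\Lambda$ and $\Lambda_*(1)\ge1$. Let $n\ge2$. If $n\in\mathcal R_\alpha$, then $\Lambda_*(n)=\Lambda(n)\ge\Lambda_*(n-1)$. Otherwise,
$$\log\Lambda_*(n)-\log\Lambda_*(n-1)=\alpha\log\frac n{n-1}\ge\frac\alpha n .$$
Summing these increments proves the first claim.

Let $n\in\mathcal R_\alpha$. Then $\Lambda(n)\le\Lambda(1)n^\alpha$, and
$$\Lambda(j)\ge(j/n)^\alpha\Lambda(n)\ge(j/n)\Lambda(n),\qquad0\le j\le n.\tag{4.7}$$
Hence $h(n-j)/h(n)\le e^{j\Lambda(n)/n}$, which tends to $1$ for each fixed $j$.

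The quantity $\Gamma(n-l)$ is the sum of $\nabla h(i)\nabla h(j)$ over $0\le i,j<n-l$ with $i+j\ge n-l$. Separating the pairs in which one index is at most $n/2$, we get, for $n\ge2l$,
$$\frac{\Gamma(n-l)}{h(n)}\le2\sum_{0\le j\le n/2}\nabla h(j)\Big\{\frac{h(n-l-j)}{h(n)}-1\Big\}+\frac{h(\lceil n/2\rceil)^2}{h(n)}.$$
By (4.7), the last term is $O(\exp\{-(2^{1-\alpha}-1)\Lambda(n)\})$, which tends to $0$. Each term of the sum also tends to $0$.

Put $\vartheta=2^{\alpha-1}<1$. For $j\le n/2$, (4.7) gives $j\Lambda(n)/n\le\vartheta\Lambda(j)$. So the $j$th term is bounded by a constant multiple of $\nabla h(j)h(j)^{-\vartheta}$. These numbers have sum at most $\int_0^{h(0)}v^{-\vartheta}dv<\infty$, and dominated convergence applies. ∎

**Proof of Lemma 4.6.** Let $\tilde u(n)=u(n)+e^{-n^\beta}$. Then
$$\frac{u(n)-u(n+J)}{\tilde u(n)}\le1-\frac{\tilde u(n+J)}{\tilde u(n)}\le\log\tilde u(n)-\log\tilde u(n+J).$$
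By telescoping, the sum of the right-hand side over $n<2^{q+1}$ is $O(2^{\beta q})$. So the indices $2^q\le n<2^{q+1}$ contribute $O(2^{(\beta-1)q})$ to the series. ∎

### 4.3 Proof of Theorem 3.4

The example makes rare excursions of lengths $N_j$. Its law forgets such an excursion within time $3N_j$, but overlapping excursions can keep a coupling from succeeding for much longer.

**Construction.** Let $g(y)=\log r_\phi(2y)$ for $y\ge0$. Since $(\log r_\phi)'=\phi'\circ H^{-1}$, the function $g$ is concave, $g\to\infty$ and $g'\to0$. For large $j$, let $N_j$ be the largest integer with $g(N_j)\le j!$, and put
$$p_j=e^{-2\,j!}.$$
Then $g(N_j)=j!-o(1)$, $j!=o(N_j)$ and $\sum_{i\ge j}p_i\le2p_j$. By concavity, $g(jN_j)\le j\cdot j!+j|g(0)|\le(j+1)!$ for large $j$. We may therefore fix $j_0\ge3$ such that $N_j\ge1$ and $N_{j+1}\ge jN_j$ for all $j\ge j_0$.

Let $\xi,\xi_k$ ($k\in\mathbb Z$) be i.i.d., with $\mathbb P(\xi=N_j)=p_j/N_j$ for $j\ge j_0$ and the remaining mass at $0$. The states are the pairs $z=(y,w)\in\mathbb N\times\{-1,0,1\}$. We call $y$ the position and $w$ the mark. Put
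$$u(y,w)=\frac1{y+2}+\frac w{4(y+2)(y+3)}\in(0,1).$$
From $z=(y,w)$, the chain draws a new variable $\xi$.

- If $\xi<y$, it *descends* to $(y-1,w)$.
- If $\xi\ge y$, it is *refreshed* to $(\xi,w')$. The new mark $w'$ is $1$ or $-1$ with probability $u(z)/2$ each, and $0$ otherwise.

The position follows the random exchange model $Y_n=\max(Y_{n-1}-1,\xi_n)$ of [16]. The marks are needed only for (iii). The function $u$ is affine in $w$, and for distinct states $z,z'$ with positions at most $N$,
$$|u(z)-u(z')|\ge\frac1{4(N+3)^2}.\tag{4.8}$$
Finally, let
$$E=\bigcup_{j\ge j_0}I_j,\qquad I_j=\mathbb N\cap[\,3N_j,\ jN_j/\log j\,].$$

**The assumptions of [2].** The chain is irreducible and has a loop at $(0,0)$. It is therefore aperiodic, and every finite set is small with a point mass as minorizing measure. Conversely, every small set is finite, since the position decreases by at most one per step.

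Take $V(y,w)=H^{-1}(2y)$. Since $H^{-1}(2y)\le1+2y\,r_\phi(2y)$,
$$c_0:=\mathbb E[H^{-1}(2\xi)]\le1+2\sum_jp_je^{j!}<\infty .$$
Thus $PV$ is finite, and for $y\ge1$,
$$PV(y,w)\le H^{-1}(2y-2)+c_0\le V(y,w)-2r_\phi(2y-2)+c_0 .$$
Now $\phi\circ V(y,w)=r_\phi(2y)\sim r_\phi(2y-2)\to\infty$. So (1.1) holds with a finite set $\mathcal C$, and A1–A3 follow. A stationary version of the position is
$$Y_k=\max_{l\le k}\{\xi_l-(k-l)\}.\tag{4.9}$$
A union bound gives $\pi(Y>N_j)\le\sum_{i>j}p_i\le2p_{j+1}$.

**The distance to stationarity.** Fix $x=(y,w)$. We claim that, for large $j$,
$$d_x(n)\le8p_{j+1}\qquad\text{for }n\ge3N_j.\tag{4.10}$$
Run two copies, from $x$ and from $\pi$, with the same variables $\xi_1,\xi_2,\dots$. Outside an event of probability at most $4p_{j+1}$, the stationary copy has position at most $N_j$ at times $0$ and $N_j+1$. Condition on the initial states and on the $\xi_k$, outside this event. This fixes the positions and the refreshment times.

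Both initial positions are at most $N_j$. So the positions agree from time $N_j$ on, and each copy is refreshed by time $N_j+1$. Both are refreshed again at some time in $[N_j+2,2N_j+2]$. Hence the last refreshment time $k\le n$ is common to the two copies, and so is the position $Y_{k-1}$.

The mark of each copy at time $k-1$ was drawn at an earlier refreshment, so it has mean zero. Since $u$ is affine in the mark, the mark of each copy at time $n$ is $1$ or $-1$ with probability $u(Y_{k-1},0)/2$ each. The two conditional laws at time $n$ therefore agree, which proves (4.10).

In the other direction, let $y\vee1\le n\le N_i/2$. Then
$$\mathbb P_x(Y_n=0)=\prod_{0\le k<n}\mathbb P(\xi\le k),\qquad\pi(Y=0)=\prod_{k\ge0}\mathbb P(\xi\le k)>0.$$
Moreover, $\prod_{k\ge n}\mathbb P(\xi\le k)\le(1-p_i/N_i)^{N_i/2}\le e^{-p_i/2}$. It follows that
$$d_x(n)\ge\pi(Y=0)\,p_i/4.\tag{4.11}$$
Taking $n=\lfloor N_i/2\rfloor$ proves H3, because $i!=o(N_i)$.

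**Proof of (i).** Let $N_j\le N<N_{j+1}$ with $j$ large. By (4.10) and (4.11),
$$\pi(Y=0)\,p_{j+2}/4\le d_x(N)\le8p_j.$$
Also $g(N_{j-1})\le\log r_\phi(N)\le g(N_{j+1})$. So $\log\log(1/d_x(N))$ and $\log\log r_\phi(N)$ are both equivalent to $\log j!$. Each $I_i$ lies in $[N_i,N_{i+1})$, and $\sum_{n\in I_i}1/n\sim\log i$. Hence $\ell_N(E)\sim\log j!$ as well.

**Proof of (ii).** By (4.10), it suffices to show that, uniformly in $n\in I_j$,
$$-\log\tilde{\mathbb P}_x(T>n)=O(j\cdot j!/\log j).\tag{4.12}$$
Let $B=\lfloor N_j/3\rfloor$. Suppose that each block $((q-1)B,qB]$, $0\le q\le\lfloor n/B\rfloor$, contains an index $l$ with $\xi_l=N_j$. By (4.9), the stationary position is then at least $N_j/3$ at all times $0,\dots,n$. For large $j$, the stationary chain thus avoids the finite set $\mathcal D$. The blocks are independent, and each has the required property with probability at least $p_j/4$. No coin is tossed before the stationary copy visits $\mathcal D$, so
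$$\tilde{\mathbb P}_x(T>n)\ge\mathbb P_\pi(\Phi_k\notin\mathcal D,\ 0\le k\le n)\ge(p_j/4)^{n/B+1}.\tag{4.13}$$
Since $n/B=O(j/\log j)$ on $I_j$, this gives (4.12).

**Proof of (iii).** We prove (4.12) for the first meeting time of a co-adapted coupling. Write $N=N_j$ with $j$ large, and keep $B=\lfloor N/3\rfloor$. The assumption on $r_\phi$ gives $\log N=O(j!)$. Let $Y,Y'$ be the two positions and
$$F_q=\{T>qB,\ \max(Y_{qB},Y'_{qB})=N\}.$$
We have $\mathbb P(F_0)=\pi(Y=N)\ge\pi(Y=0)p_j/N=e^{-O(j!)}$.

Condition on the past at time $qB$, on the event $F_q$. From a position at most $N$, the next position is at least $N$ with probability at most $2p_j/N$. So, with conditional probability at least $1/2$, both positions are below $N$ at all times strictly between $qB$ and $(q+1)B$.

On this event, every refreshment during that period starts and ends at a position at most $N_{j-1}$. A copy found above $N_{j-1}$ has therefore only descended since time $qB$. The copy which was at position $N$ stays above $N_{j-1}$, because $N-B>N_{j-1}$. If the copies met during the period, both would have only descended, and they would have been equal at time $qB$. Hence they do not meet. Their states $z,z'$ at time $(q+1)B-1$ are distinct, with positions at most $N$.

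By (4.8),
$$|P(z,(N,0))-P(z',(N,0))|=\frac{p_j}N\,|u(z)-u(z')|\ge\frac{p_j}{4(N+3)^3}.$$
As the coupling is co-adapted, this is a lower bound for the conditional probability that exactly one copy moves to $(N,0)$. The conditional probability that some copy moves above $N$ is at most $4p_{j+1}$. Consequently,
$$\mathbb P(F_{q+1}\mid F_q)\ge\frac12\Big\{\frac{p_j}{4(N+3)^3}-4p_{j+1}\Big\}=e^{-O(j!)},$$
uniformly in $q$. Since $\mathbb P(T>n)\ge\mathbb P(F_{\lceil n/B\rceil})$, the estimate (4.12) follows. ∎

*Remark 2.* Take $\phi(v)=\sqrt v$ and $o=(0,0)$. Then $p_j\asymp N_j^{-2}$. The return time $\tau_o$ has a finite second moment by the drift condition [9], and an infinite fourth moment because $\mathbb P_o(\tau_o>N_j)\ge p_j/N_j$. The middle term of (4.13), with $\mathcal D=\{o\}$, equals $\pi(o)\sum_{l>n}\mathbb P_o(\tau_o>l)$. By (4.10), the renewal equivalence
$$P^n(o,o)-\pi(o)\sim\pi(o)^2\sum_{l>n}\mathbb P_o(\tau_o>l)$$
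therefore fails along $E$. As in the theory of entire functions [15], the exceptional set is the price of dropping regularity assumptions.

## References

[1] K.S. Alexander and Q. Berger. Local asymptotics for the first intersection of two independent renewals. *Electron. J. Probab.*, 21, 2016.

[2] C. Andrieu and G. Fort. Explicit control of subgeometric ergodicity. Research report 05:17, University of Bristol, 2005.

[3] C. Andrieu, G. Fort and M. Vihola. Quantitative convergence rates for subgeometric Markov chains. *J. Appl. Probab.*, 52:391–404, 2015.

[4] P.D. Barry. On a theorem of Besicovitch. *Quart. J. Math. Oxford*, 14:293–302, 1963.

[5] M. Brešar and A. Mijatović. Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.

[6] M. Brešar, A. Mijatović and G. Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255.

[7] K. Burdzy and W.S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 10:362–409, 2000.

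[8] D. Denisov, S. Foss and D. Korshunov. On lower limits and equivalences for distribution tails of randomly stopped sums. *Bernoulli*, 14:391–404, 2008.

[9] R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.*, 14:1353–1377, 2004.

[10] R. Douc, E. Moulines and P. Soulier. Computable convergence rates for sub-geometric ergodic Markov chains. *Bernoulli*, 13:831–848, 2007.

[11] G. Fort and E. Moulines. Polynomial ergodicity of Markov transition kernels. *Stochastic Process. Appl.*, 103:57–99, 2003.

[12] S. Foss and D. Korshunov. Lower limits and equivalences for convolution tails. *Ann. Probab.*, 35:366–383, 2007.

[13] S. Gouëzel. Sharp polynomial estimates for the decay of correlations. *Israel J. Math.*, 139:29–65, 2004.

[14] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*, 31:95–106, 1975.

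[15] W.K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.*, 17:317–358, 1974.

[16] I.S. Helland and T.S. Nilsen. On a general random exchange model. *J. Appl. Probab.*, 13:781–790, 1976.

[17] S. Isola. On the rate of convergence to equilibrium for countable ergodic Markov chains. arXiv:math/0308018.

[18] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge University Press, 1984.

[19] B.A. Rogozin. An estimate of the remainder term in limit theorems of renewal theory. *Theory Probab. Appl.*, 18:662–677, 1973.

[20] W. Rudin. Limits of ratios of tails of measures. *Ann. Probab.*, 1:982–994, 1973.

[21] O. Sarig. Subexponential decay of correlations. *Invent. Math.*, 150:629–653, 2002.
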